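# Storage capacity of an autoassociative memory with pairwise independent neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

The popularity-based Hebbian rule of Kropff and Treves, and the modulated version proposed by Kropff, are derived under the hypothesis that any two neurons are statistically independent. We ask what storage capacity this hypothesis guarantees. We consider a fully connected zero-temperature network of $N$ neurons storing independent, identically distributed patterns. Popularities stay away from $0$ and $1$, the modulation is bounded above and below, and thresholds leave a positive margin. A pattern counts as stored if the activity stays close to it under every order of updating.

We prove that the guaranteed capacity is not extensive, but of order $N/\log\log N$, whatever the modulation. For popularity $1/2$, zero threshold and no modulation, it is $(1+o(1))N/(4\log\log N)$. Independence of any three neurons leaves both statements unchanged. Independence of any four restores an extensive capacity. For equal popularities $a\to0$, threshold $U$ and no modulation, it also guarantees the classical load $U^2/(2a\log(1/a))$ to leading order.

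## 1 Introduction

A Hebbian network of $N$ neurons can hold a number of random patterns proportional to $N$, provided that a few errors are tolerated [Hopfield, 1982]. Newman [1988] proved this by showing that each pattern is surrounded by an energy barrier, and his bound was later improved [Talagrand, 1998; Feng et al., 2001]. Without errors, the capacity is of order $N/\log N$ [McEliece et al., 1987]. For sparse patterns, mean field theory predicts a further gain of order $1/(a\log(1/a))$, where $a$ is the fraction of active neurons [Tsodyks and Feigel'man, 1988]. All these results assume that the neurons in a pattern are mutually independent.

Kropff and Treves [2007] adapted the Hebbian rule to neurons of unequal *popularity*, the fraction of patterns in which a neuron is active. Kropff [2007] extended the theory to full connectivity and introduced a modulation of the synapses by presynaptic popularity. His derivation invokes independence between *any two* neurons, and he concludes that a suitable modulation gives a capacity proportional to the connectivity for any distribution of patterns. The hypothesis is attractive because it can be tested on a table of feature co-occurrences. It leaves all higher-order structure free, however, and we ask whether it is enough.

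Earlier work on dependent neurons treats particular models with pairwise correlations [Löwe, 1998; De Marzo and Iannelli, 2022; see also Stojnic, 2026, and Callegaris and Kabashima, 2026, on correlated patterns]. We know of no determination of the Hebbian capacity over all distributions with a given order of independence.

We find that pairwise independence guarantees a capacity of order $N/\log\log N$ and no more. The double logarithm comes from a competition between two quantities. At load $\alpha=p/N$, where $p$ is the number of patterns, interference destabilizes a fraction $e^{-c/\alpha}$ of the neurons. Pairwise independence also allows rare categories of similar patterns, the largest of which has a number of members of order $\log N/\log\log N$. When the product of these two quantities is large, the unstable neurons are enough to cue that category.

Two of our ingredients come from elsewhere. Chance repetitions among sampled orthogonal vectors are a classical source of logarithms in covariance estimation [Rudelson, 1999], and higher moments are known to remove them [Tikhomirov, 2018]. Our Lemma 3 is an estimate of restricted isometry type. Its proof uses the multiscale approach of Haviv and Regev [2015] and compression by descent, the method of Burstein et al. [2026]. We include a proof of the form we need and claim no novelty for it.

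In section 2 we define the network and the notion of stability. In section 3 we reduce stability to a bound on the initial noise and a bound on the interaction between errors. In section 4 we treat independence of two, three and four neurons in turn.

## 2 The model

The patterns $\xi^1,\dots,\xi^p\in\{0,1\}^N$ are drawn independently from one distribution, which may depend on $N$. Neuron $i$ has popularity $a_i=\mathbb E\,\xi_i^\mu$ and empirical popularity $\hat a_i=p^{-1}\sum_\mu\xi_i^\mu$. The neurons are *$r$-wise independent* if any $r$ components of a pattern are independent.

The weights are $J_{ii}=0$ and

$$
J_{ij}=\frac{g_j}{Z}\sum_{\mu=1}^p\xi_i^\mu(\xi_j^\mu-\hat a_j),\qquad Z=\sum_jg_ja_j(1-a_j). \tag{1}
$$

The modulation factors $g_j$ are deterministic, for instance $g_j=g(a_j)$. The normalization $Z$ only fixes the scale of the thresholds $U_i$. Updating neuron $i$ sets $\sigma_i=1$ if its field $h_i(\sigma)=\sum_jJ_{ij}\sigma_j$ exceeds $U_i$, and $\sigma_i=0$ otherwise.

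Without interference, the field in a stored pattern is close to $\xi_i^\mu-a_i$. We therefore define the margins

$$
\kappa_i=\min\{1-a_i-U_i,\ a_i+U_i\},\qquad \kappa=\min_i\kappa_i .
$$

Throughout, $N\to\infty$ and there is a fixed $b>0$ such that

$$
b\le a_i\le1-b,\qquad b\le g_i\le 1/b,\qquad \kappa\ge b,\qquad \sqrt N\le p\le N/b. \tag{2}
$$

The strength of the noise is governed by $\alpha=p/N$ and by

$$
I=\frac{N}{Z^2}\sum_jg_j^2a_j^2(1-a_j), \tag{3}
$$

which lies between two positive constants. For $g_j=1$ and small popularities, $I$ is approximately $I_f/a$ in the notation of Kropff [2007].

A pattern is **$\epsilon$-stable** if, starting from it, the state stays within Hamming distance $\epsilon N$ of it forever. We require this both for parallel updating and for every sequence of single-neuron updates.

We write w.h.p. for "with probability tending to one". Unless stated otherwise, $c$ and $C$ are positive constants depending only on $b$ and on the parameter $\delta$ of the theorems. The patterns are exchangeable, so a property that pattern $1$ has w.h.p. is shared w.h.p. by all but $o(p)$ patterns. We therefore work with pattern $1$.

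## 3 Signal to noise analysis for the stability of retrieval

In this section the neurons are at least pairwise independent. Put $x_i^\mu=\xi_i^\mu-a_i$ and $\bar x_i=\hat a_i-a_i$, and let $X$ be the matrix with rows $x^\mu$. The matrix $W_{ij}=g_iJ_{ij}$ is symmetric, since

$$
W_{ij}=\frac{g_ig_j}{Z}\Big(\sum_\mu x_i^\mu x_j^\mu-p\,\bar x_i\bar x_j\Big)\qquad(i\ne j). \tag{4}
$$

The field can be written as

$$
h_i(\sigma)=\sum_\mu(x_i^\mu-\bar x_i)\,m_i^\mu(\sigma),\qquad m_i^\mu(\sigma)=\frac1Z\sum_{j\ne i}g_jx_j^\mu\sigma_j. \tag{5}
$$

Let $s_i=1-2\xi_i^1$, and let $s_B$ be the vector $s$ with the entries outside a set $B$ replaced by zero. The state with errors exactly on $B$ is $\xi^1+s_B$. In that state, the *drive* of neuron $i$ toward error is

$$
\phi_i(B)=s_i\big[h_i(\xi^1+s_B)-U_i\big],\qquad g_i\phi_i(B)=g_i\phi_i(\emptyset)+s_i(Ws_B)_i. \tag{6}
$$

An updated neuron ends in error if its drive is positive, and is correct if its drive is negative. We measure the initial noise and the interaction between errors by

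$$
D_\gamma=\sum_i\big(\phi_i(\emptyset)+\gamma\big)_+,\qquad \Delta(k)=\frac1k\max_{u,v}|u^TWv|,
$$

where $u,v\in\{0,\pm1\}^N$ have at most $k$ nonzero entries. The following is a form of the arguments of Newman [1988] and Komlós and Paturi [1988].

**Lemma 1.** *Let $g_-=\min g_i$, $g_+=\max g_i$ and $\gamma>0$. If $\Delta(k)+g_+D_\gamma/k<g_-\gamma$, the number of errors stays below $k$, both for parallel updating and for every sequence of single-neuron updates.*

*Proof.* Every set $B'$ of size $k$ satisfies

$$
\sum_{i\in B'}g_i\phi_i(\emptyset)\le-g_-\gamma k+g_+D_\gamma<-k\Delta(k).
$$

By Eq. 6, $\sum_{i\in B'}g_i\phi_i(B)<0$ whenever $|B|\le k$. A parallel update from $B$ therefore cannot leave all of $B'$ in error.

For single updates, consider the negative energy

$$
H(B)=\sum_{i\in B}g_i\phi_i(\emptyset)+\tfrac12s_B^TWs_B .
$$

Adding $i$ to $B$ changes $H$ by $g_i\phi_i(B)$, and removing it changes $H$ by $-g_i\phi_i(B)$. Hence $H$ never decreases along the dynamics. It starts at zero, and it is negative whenever $|B|=k$. ∎

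We next split the initial drive into signal and noise. Let $\bar a=\max a_i$. Any two columns of $X$ are independent, so the inequalities of Hoeffding and Chebyshev give, w.h.p.,

$$
\max_i|\bar x_i|\le\sqrt{\frac{\log N}p},\qquad p\|\bar x\|^2\le N,\qquad \sum_i(p\bar x_i^2)^2\le5\bar a^2N. \tag{7}
$$

Put $m^\mu=Z^{-1}\sum_jg_jx_j^\mu\xi_j^1$, which differs from $m_i^\mu(\xi^1)$ by $O(1/N)$. By Chebyshev's inequality, $m^1\to1$ in probability. Given $\xi^1$, the $m^\mu$ with $\mu\ge2$ are independent and centred. Their variance is

$$
Z^{-2}\sum_jg_j^2a_j(1-a_j)\xi_j^1=(1+o(1))\,I/N\quad\text{w.h.p.} \tag{8}
$$

In particular, $\sum_\mu m^\mu$ is bounded in probability. Thus, w.h.p. and uniformly in $i$, we have $\bar x_i\sum_\mu m_i^\mu(\xi^1)=o(1)$ and

$$
\phi_i(\emptyset)=-t_i+s_iz_i+o(1),\qquad z_i=\sum_{\mu\ge2}x_i^\mu m_i^\mu(\xi^1). \tag{9}
$$

Here $t_i=a_i+U_i$ if $\xi_i^1=0$, and $t_i=1-a_i-U_i$ if $\xi_i^1=1$. In both cases $t_i\ge\kappa_i$.

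To bound $\Delta(k)$ we describe an arbitrary set of errors by a short list of patterns. Write

$$
K=k\log(eN/k),\qquad \mathcal V_k=\{w:\|w\|_2\le1,\ \|w\|_\infty\le k^{-1/2}\},
$$

and let $\mathcal U_k$ consist of the vectors of $\mathcal V_k$ with at most $k$ nonzero entries. A *scale* is an integer $j\ge0$ with $2^j\le\sqrt k$.

**Lemma 2.** *There is a map $w:\mathbb R^N\to\mathcal V_k$, depending only on $N$ and $k$, with the following property. Let $Y\subset[-1,1]^N$ be finite and $u\in\mathcal U_k$. For each scale $j$ there is a sum $\theta_j$ of $L_j$ elements of $\pm Y$, with repetitions allowed, such that $w_j=w(2^j\theta_j)$ satisfies*

$$
\max_{y\in Y}|\langle y,u-w_j\rangle|\le2^j,\qquad\text{and}\qquad\sum_j4^jL_j\le11K.
$$

*Proof.* Take $r=2\log(eN/k)$ and $q=r/(r-1)\in(1,2]$. The function $\frac12\|w\|_q^2$ is $(q-1)$-strongly convex for the norm $\|\cdot\|_q$ [Ball et al., 1994]. Hence $\Phi(w)=\frac r2N^{2/r}\|w\|_q^2$ is $1$-strongly convex for the norm $N^{1/r}\|\cdot\|_q$. Every $y\in Y$ has dual norm at most $1$. Hölder's inequality gives $\Phi(u)\le\frac r2k(N/k)^{2/r}\le eK$.

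Let $\Psi(\theta)=\max_{w\in\mathcal V_k}\{\langle\theta,w\rangle-\Phi(w)\}$, and let $w(\theta)$ be the maximizer. Strong convexity gives

$$
\Psi(\theta+ty)\le\Psi(\theta)+t\langle y,w(\theta)\rangle+t^2/2 .
$$

Start from $\theta=0$ and visit the scales in decreasing order. At scale $j$, as long as some $y\in\pm Y$ has $\langle y,u-w(\theta)\rangle>2^j$, add $2^jy$ to $\theta$. Each addition lowers $\Psi(\theta)-\langle\theta,u\rangle$ by at least $4^j/2$. This quantity starts at zero and is never below $-\Phi(u)$. If $M_j$ additions are made at scale $j$, then $\sum_j4^jM_j\le2eK$.

At the end of scale $j$, the vector $2^{-j}\theta$ is a sum of $L_j=\sum_{i\ge j}2^{i-j}M_i$ elements of $\pm Y$. Finally, $\sum_j4^jL_j\le2\sum_i4^iM_i\le11K$. ∎

**Lemma 3.** *Fix a sequence $k=k(N)$. The following hold w.h.p., simultaneously for all $u\in\mathcal U_k$.*

*(a) Under pairwise independence, $\|Xu\|^2\le C(p+K\log N)$.*

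*(b) Under four-wise independence, if $k\bar a\ge1$, then with an absolute constant $C$,*

$$
\sum_\mu\langle x^\mu,u\rangle^2\,\mathbf 1\{|\langle x^\mu,u\rangle|>6\}\le C\big(K\log(e/\bar a)+p\bar a^2\big).
$$

*Proof.* Let $n_j$ count the rows with $|\langle x^\mu,u\rangle|>3\cdot2^j$. If $Y$ contains the rows of $X$, each such row has $|\langle x^\mu,w_j\rangle|>2^{j+1}$. Below, $x$ denotes a fresh centred pattern.

(a) The sets $\{y:|\langle y,w\rangle|>t\}$ form a class of VC dimension $O(N)$. A class of dimension $d$ admits a sample of $n$ points whose frequencies approximate all its probabilities within $C\sqrt{d/n}$ [Vershynin, 2018, section 8.3]. Fix a deterministic list of $N^6$ possible values of $x$ that achieves accuracy $N^{-2}$. Let $Y$ consist of this list and the rows of $X$.

Fix a scale $j$ and a sequence of $L$ signed indices into $Y$. There are at most $N^{7L}$ such sequences. The resulting vector $w$ depends on at most $L$ rows. Given those rows, the number of other rows with $|\langle x^\mu,w\rangle|>2^{j+1}$ is binomial. A binomial variable exceeds twice its mean plus $t$ with probability at most $e^{-t}$. We take $t=8(L+1)\log N$ and a union bound over all sequences and scales.

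Since $w_j$ approximates $u$ on the deterministic list,

$$
P_x(|\langle x,w_j\rangle|>2^{j+1})\le P_x(|\langle x,u\rangle|>2^j)+2N^{-2}.
$$

Hence, w.h.p., for all $u$ and $j$,

$$
n_j\le2p\,P_x(|\langle x,u\rangle|>2^j)+4pN^{-2}+9(L_j+1)\log N .
$$

Now $\|Xu\|^2\le9p+36\sum_j4^jn_j$ and $\sum_j4^j\le2k$. Pairwise independence gives

$$
\sum_j4^jP_x(|\langle x,u\rangle|>2^j)\le\tfrac43\,\mathbb E\langle x,u\rangle^2\le1 .
$$

Lemma 2 completes the bound.

(b) Let $Y$ be the set of rows. For $w\in\mathcal V_k$, four-wise independence gives $\mathbb E\langle x,w\rangle^4\le3\bar a^2+\bar a/k\le4\bar a^2$. Fix a scale $j\ge1$ and put $\eta=2^j$ and $\omega=\bar a^2\eta^{-3}$. The number of multisets of $L$ signed rows is

$$
\binom{2p+L-1}{L}\le\omega^{-L}(1-\omega)^{-2p}\le\omega^{-L}e^{4p\omega}.
$$

For each multiset, let $n$ count the other rows with $|\langle x^\mu,w\rangle|>2\eta$. Each row is counted with conditional probability at most $\omega/\eta$. Therefore $\mathbb E\eta^n\le e^{p\omega}$ and $P(n>t)\le e^{p\omega}\eta^{-t}$. Choose

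$$
t=(4+2\log_2(1/\bar a))L+9p\omega+1 .
$$

The union bound over multisets of size $L$ is then at most $2^{-L}e^{-p\omega}/\eta$. Its sum over $L$ and $j$ tends to zero by dominated convergence.

Thus w.h.p. $n_j\le C\log(e/\bar a)L_j+9p\bar a^28^{-j}+1$ for all $u$ and $j\ge1$. The sum to be bounded is at most $36\sum_{j\ge1}4^jn_j$, and Lemma 2 applies again. ∎

Subtracting the column means from $X$ cannot increase $\|Xu\|$, and the diagonal omitted in Eq. 4 has entries at most $Cp/N$. Cauchy–Schwarz and Lemma 3 therefore give a constant $C_0=C_0(b)$ such that, w.h.p.,

$$
\Delta(k)\le C_0\Big(\alpha+\frac KN\log N\Big)\quad\text{under pairwise independence}, \tag{10}
$$

$$
\Delta(k)\le C_0\Big(\alpha+\frac KN\Big)\quad\text{under four-wise independence, if }k\bar a\ge1. \tag{11}
$$

## 4 The storage of patterns with limited independence

### 4.1 Any two neurons are independent

**Theorem 1.** *Assume Eq. 2 and fix $\delta\in(0,1)$. If the neurons are pairwise independent and*

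$$
\alpha I\le(1-\delta)\frac{2\kappa^2}{\log\log N},
$$

*then w.h.p. all but $o(p)$ patterns are $(\log N)^{-1-\delta/4}$-stable.*

The noise $z_i$ need not be Gaussian under this hypothesis, and a variance bound is too weak for our purpose. The proof uses the fact that its large fluctuations are shared by all neurons, so that they can be excluded by a single event.

*Proof.* Condition on a pattern $\xi^1$ satisfying Eq. 8. Sums over $\mu$ run over $\mu\ge2$. We have $\sum_\mu\mathbb E(m^\mu)^2\le\nu$, where

$$
\nu=(1+o(1))\frac{2(1-\delta)\kappa^2}{\log\log N}.
$$

Put $y_i^\mu=\xi_i^\mu-1/2=\pm1/2$. Since $\sum_\mu m^\mu\to0$ in probability and $\alpha\to0$, we have $z_i=\sum_\mu y_i^\mu m^\mu+o(1)$ w.h.p., uniformly in $i$. Pairwise independence gives $\mathbb E[y_i^\mu m^\mu]=O(1/N)$.

Define $\tau_r=\nu^2(1+\nu^{1/8})^r$, and let $r_*$ be the first index with $\tau_{r_*}\ge\nu^{3/4}$. Then $r_*=O(\nu^{-1/8}\log(1/\nu))$. Set $\tilde m^\mu=m^\mu\mathbf 1\{|m^\mu|\le\tau_{r_*}\}$. We have $\mathbb E\sum_\mu|m^\mu-\tilde m^\mu|\le\nu^{1/4}$. We may therefore replace $z_i$ by $\tilde z_i=\sum_\mu y_i^\mu\tilde m^\mu$, and $\mathbb E\tilde z_i=o(1)$ uniformly in $i$.

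Assign pattern $\mu$ to class $0$ if $|\tilde m^\mu|\le\tau_0$, and to class $r\ge1$ if $\tau_{r-1}<|\tilde m^\mu|\le\tau_r$. This assignment does not depend on $i$. Let $N_r$ be the size of class $r$, and $v_r=\mathbb E[(\tilde m^\mu)^2\mid\text{class }r]$.

The mean of $y_i^\mu\tilde m^\mu$ within class $r$ has modulus at most $\sqrt{v_r}$. Hence, for every $i$,

$$
\big|\mathbb E[\tilde z_i\mid\text{classes}]-\mathbb E\tilde z_i\big|\le\sum_r|N_r-\mathbb EN_r|\sqrt{v_r}.
$$

The right side does not depend on $i$, and its expectation is at most

$$
\sum_r\sqrt{v_r\,\mathbb EN_r}\le\sqrt{(r_*+1)\nu}\to0 .
$$

Moreover, $V=\sum_rN_rv_r$ has mean at most $\nu$ and variance at most $\tau_{r_*}^2\nu=O(\nu^{5/2})$. So w.h.p. the classes are such that all the conditional means are $o(1)$ and $V\le(1+o(1))\nu$.

Given such classes, the summands of $\tilde z_i$ are independent. Let $|\theta|\le C/\nu$.

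- In class $r\ge1$, a summand lies in $[-\tau_r/2,\tau_r/2]$. Hoeffding's lemma bounds its centred moment generating function by $e^{\theta^2\tau_r^2/8}$, and $\tau_r^2=(1+o(1))v_r$.
- In class $0$, a summand has modulus at most $\nu^2=o(1/|\theta|)$ and variance at most $v_0/4$. The corresponding bound is $e^{(1+o(1))\theta^2v_0/8}$.

Multiplying these bounds,

$$
\mathbb E[e^{\theta\tilde z_i}\mid\text{classes}]\le\exp\{\theta^2\nu/8+o(1/\nu)\}.
$$

Take $\gamma=\delta\kappa/8$ and $\theta=4s_i(\kappa-\gamma)/\nu$, and use $y_+\le e^{|\theta|y}$. The conditional expectation of $(s_i\tilde z_i-\kappa+\gamma+o(1))_+$ is at most

$$
\exp\{-(2+o(1))(\kappa-\gamma)^2/\nu\}\le(\log N)^{-1-\delta/2+o(1)}.
$$

By Eq. 9 and Markov's inequality, $D_\gamma\le N(\log N)^{-1-\delta/3}$ w.h.p. For $k=\lceil N(\log N)^{-1-\delta/4}\rceil$ this gives $D_\gamma/k\to0$, while Eq. 10 gives $\Delta(k)\to0$. Lemma 1 concludes the proof. ∎

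### 4.2 Any three neurons are independent

For a fixed state, the mean and variance of a field involve at most three neurons at a time. Under three-wise independence they are exactly what they would be under full independence. Nevertheless, the capacity can be as small as in Theorem 1.

**Theorem 2.** *Assume Eq. 2 and fix $\delta\in(0,1)$. Suppose that at least $bN$ neurons satisfy*

$$
\alpha I\ge(1+\delta)\frac{\kappa_i^2}{2a_i(1-a_i)\log\log N}. \tag{12}
$$

*Then there is a distribution with popularities $a_i$ and three-wise independent neurons for which the following holds w.h.p. There is a single state $\zeta$ such that, for all but $o(p)$ patterns $\xi^\mu$:*

- *the distance from $\xi^\mu$ to $\zeta$ is $(1/2+o(1))N$;*
- *some sequence of single-neuron updates, visiting each neuron at most once, leads from $\xi^\mu$ to within $o(N)$ of $\zeta$.*

*The distribution is within total variation distance $(\log N)^{-10}$ of the one with mutually independent neurons.*

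*Proof.* Write $\ell=\log N$ and $\rho=\delta/10$. Eq. 12 implies $\alpha\ge c/\log\ell$.

**The distribution.** Choose $M=2^d$ with $N\le M<2N$, and give the neurons distinct labels $o_i\in\mathbb F_2^d$. For $r\in\mathbb F_2^d$, define the prototype $\chi_i^r=(-1)^{r\cdot o_i}$.

With probability $1-\ell^{-10}$ a pattern is *plain*, meaning that its neurons are independent with means $a_i$. Otherwise it receives a uniform category $r$ and an independent uniform sign $e$. Its neurons are then drawn independently with means $a_i+be\chi_i^r$.

Averaging over $e$ makes the centred moments of one neuron and of three distinct neurons vanish. Averaging over $r$ does the same for two distinct neurons. The neurons are therefore three-wise independent with popularities $a_i$. This is a noisy version of a standard construction [see Alon et al., 1986].

Let $\mathcal S$ be the set of patterns in the largest category, with ties broken at random. Let $\lambda=|\mathcal S|$, let $\chi$ be its prototype, and put $\zeta_i=(1+\chi_i)/2$. We may assume that pattern $1$ is plain. Let $\mathcal P$ contain the other plain patterns and $\mathcal O$ the patterns of the other categories.

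The expected size of a category lies between $\ell^{-11}$ and $1$. A given category has at least $\lfloor\ell/(30\log\ell)\rfloor$ members with probability at least $N^{-1/2}$, and these events are pairwise negatively correlated. Chebyshev's inequality, a union bound and Markov's inequality give, w.h.p.,

$$
c\,\ell/\log\ell\le\lambda\le\ell,\qquad|\mathcal O|\le N\ell^{-9},\qquad|\mathcal P|=(1-o(1))p .
$$

Condition on the partition of the patterns into these groups and into categories. The labels of the occupied categories are then uniformly random distinct elements of $\mathbb F_2^d$. In particular, the entries of $\chi$ are orthonormal random variables, independent of $\xi^1$. By Chebyshev's inequality, w.h.p. the distance from $\xi^1$ to $\zeta$ is $(1/2+o(1))N$, and

$$
Z^{-1}\sum_jg_j\chi_j\xi_j^1=O(N^{-1/3}). \tag{13}
$$

**The order of updating.** Put $\gamma=\delta b/100+C_0\alpha/b$. Fix a set $R$ of $\lceil N\ell^{-\rho}\rceil$ neurons satisfying Eq. 12. Call $i\in R$ a *candidate* if $t_i=\kappa_i$ and $s_i=\chi_i$. By Chebyshev's inequality there are w.h.p. at least $b|R|/3$ candidates.

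For $\mu\in\mathcal P$ let $m_{\rm out}^\mu=Z^{-1}\sum_{j\notin R}g_jx_j^\mu\xi_j^1$. These variables are independent given $\xi^1$, with fourth moments $O(N^{-2})$. By Eq. 8 and the inequalities of Chebyshev and Hoeffding, w.h.p.

$$
\sum_{\mu\in\mathcal P}(m_{\rm out}^\mu)^2=(1+o(1))\alpha I,\qquad\max_\mu|m_{\rm out}^\mu|\le N^{-1/3}.
$$

Call a candidate *ready* if

$$
s_i\sum_{\mu\in\mathcal P}x_i^\mu m_{\rm out}^\mu\ge\kappa_i+3\gamma. \tag{14}
$$

Given $\xi^1$, $\chi$ and the entries of the plain patterns outside $R$, these events are independent. By the Berry–Esseen theorem, the distribution function of the left side is within $N^{-1/4}$ of that of a centred Gaussian with variance $\varsigma_i^2=(1+o(1))a_i(1-a_i)\alpha I$.

Since $\alpha/\varsigma_i^2$ and $\alpha$ are bounded, Eq. 12 gives

$$
\frac{(\kappa_i+3\gamma)^2}{2\varsigma_i^2}\le\Big(\frac{(1+3\delta/100)^2}{1+\delta}+o(1)\Big)\log\ell+O(1).
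$$

The fraction in parentheses is at most $1-7\delta/15$. Each candidate is thus ready with probability at least $\ell^{-1+4\rho}$, and w.h.p. at least $cN\ell^{-1+3\rho}$ candidates are ready.

Let $A$ consist of the first $\lceil N\ell^{-1+2\rho}\rceil$ ready neurons in index order, and let

$$
A'=\{i\notin R:s_i=\chi_i\}.
$$

We update first $A$ and then $A'$, each in index order. This list depends on the patterns in categories only through their partition and through $\chi$.

**The drives along the list.** Let $B_i$ be the set of neurons preceding $i$ in the list. Put $\sigma^{(i)}=\xi^1+s_{B_i}$ and $\phi_i^*=\phi_i(B_i)$. Thus $\phi_i^*$ is the drive that $i$ would receive if all its predecessors had flipped. With $\Lambda=\ell^{3\rho/2}$, we claim that w.h.p.

$$
\sum_{i\in A}(\gamma-\phi_i^*)_+\le CN\ell^{-3},\qquad\sum_{i\in A'}(\Lambda-\phi_i^*)_+\le CN\ell^{-1+\rho/2}. \tag{15}
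$$

We split Eq. 5, multiplied by $s_i$, into five contributions. Three of the estimates allow *exceptional* neurons, each kind occurring with probability at most $\ell^{-6}$ for a given neuron.

*(i) Pattern 1 and the threshold.* On $A$, the state $\sigma^{(i)}$ differs from $\xi^1$ in $o(N)$ places, so the contribution is $-\kappa_i+o(1)$. On $A'$ it is $O(1)$.

*(ii) The largest category.* We have $s_j\chi_j=1$ along the list. Eq. 13 and Hoeffding's inequality give, w.h.p., for all listed $i$ and all $\mu\in\mathcal S$ with sign $e_\mu$,

$$
m_i^\mu(\sigma^{(i)})=e_\mu\,b\,G_i+O(N^{-1/3}),\qquad G_i=Z^{-1}\sum_{j\in B_i}g_j .
$$

The contribution is therefore $bG_i\sum_{\mu\in\mathcal S}e_\mu\chi_ix_i^\mu+o(1)$. The sum has mean $b\lambda$, and is below $b\lambda/2$ with probability at most $e^{-b^2\lambda/2}$. In that case we call $i$ exceptional.

For the other neurons, the contribution is at least $-o(1)$ on $A$. On $A'$ it is at least $c\lambda|A|/N\ge5\Lambda$. In all cases its modulus is at most $C\ell$.

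*(iii) The plain patterns.* Their matrix $X_{\mathcal P}$ has independent, bounded, centred entries. Its norm is at most $C\sqrt N$ except with probability $2e^{-N}$ [Vershynin, 2018, Theorem 4.4.5]. Suppose that $\sigma'\in[-1,1]^N$ has at most $n$ nonzero entries and does not depend on column $i$ of $X_{\mathcal P}$. Conditioning on everything but that column, Hoeffding's inequality gives

$$
P\Big(\Big|\sum_{\mu\in\mathcal P}x_i^\mu m_i^\mu(\sigma')\Big|>t\Big)\le2e^{-ct^2N/n}+2e^{-N}. \tag{16}
$$

For $i\in R$, the set $A\cap\{j<i\}$ does not depend on column $i$. Apply Eq. 16 to the restriction of $\xi^1+s_{A\cap\{j<i\}}$ to $R$, with $t=\gamma/2$, and call $i$ exceptional if this bound is exceeded. Together with Eq. 14, this shows that the contribution on $A$ is at least $\kappa_i+5\gamma/2$ for the other neurons.

For $i\in A'$, the vector $\sigma^{(i)}-s_A$ does not depend on $X_{\mathcal P}$. By Eq. 16, its contribution has modulus at most $\Lambda$, apart from exceptional neurons. Taking $t=\ell$ shows that w.h.p. neither of these two fluctuations exceeds $\ell$ at any neuron.

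The remaining contribution on $A'$, due to $s_A$, is a vector $y$ with

$$
\|y\|^2\le CN^{-2}\|X_{\mathcal P}\|^4|A|\le C|A| .
$$

Consequently,

$$
\sum_{i\in A'}(|y_i|-\Lambda)_+\le\|y\|^2/\Lambda\le CN\ell^{-1+\rho/2}.
$$

*(iv) The other categories.* Call this contribution $O_i$, and condition on $\xi^1$, $X_{\mathcal P}$ and the label of $\mathcal S$. A pattern of category $r$ contributes on average

$$
\varphi(r)=s_ib^2\chi_i^rZ^{-1}\sum_{j\ne i}g_j\chi_j^r\sigma_j^{(i)},
$$

with variance at most $C/N+C\varphi(r)^2$. By orthogonality, $\sum_r\varphi(r)=0$ and $\sum_r\varphi(r)^2\le C$.

The labels of the other categories are sampled without replacement from the $M-1$ remaining ones. Their values of $\varphi$ thus have mean $O(1/N)$, second moment $O(1/N)$, and nonpositive covariances. The squares of their sizes add up to at most $\lambda|\mathcal O|\le N\ell^{-8}$. It follows that $\mathbb EO_i^2\le C\ell^{-8}$, and so $\sum_i|O_i|\le N\ell^{-3}$ w.h.p.

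*(v) The term containing $\bar x_i$.* The part due to $\xi^1$ is $o(1)$, as shown before Eq. 9. By Eq. 7 and Cauchy–Schwarz, the part due to $s_{B_i}$ has modulus at most $C\sqrt p\,|\bar x_i|\sqrt{|B_i|/N}$.

Call $i$ exceptional if $\sqrt p\,|\bar x_i|>\ell^\rho$, which has probability at most $2e^{-2\ell^{2\rho}}$. For the other neurons, the contribution is $o(1)$ on $A$ and at most $\Lambda$ in modulus on $A'$. In all cases it is $O(\sqrt\ell)$.

By Markov's inequality there are w.h.p. at most $N\ell^{-5}$ exceptional neurons. Each loses at most $C\ell$ relative to the estimates above. The others satisfy $\phi_i^*\ge2\gamma-|O_i|$ on $A$, and $\phi_i^*\ge2\Lambda-|y_i|-|O_i|$ on $A'$. This proves Eq. 15.

**The actual trajectory.** Say that a listed neuron *fails* if it does not flip at its turn. If $i$ fails and $F_i$ is the set of earlier failures, Eq. 6 gives $g_i\phi_i^*\le s_i(Ws_{F_i})_i$. Summing over the set $F$ of the first $k$ failures,

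$$
\sum_{i\in F}g_i\phi_i^*\le\tfrac12s_F^TWs_F\le\tfrac12k\Delta(k). \tag{17}
$$

Suppose that $k_1=\lceil N\ell^{-2}\rceil$ failures occur in $A$. By Eq. 15, the left side of Eq. 17 is at least $(b\gamma-o(1))k_1$. By Eq. 10 and the choice of $\gamma$, the right side is at most $b\gamma k_1/2$. This is impossible.

Suppose next that $k_2=\lceil N/\ell\rceil$ failures occur in total. At least half of them then lie in $A'$. By Eq. 15, the left side of Eq. 17 is at least $c\Lambda k_2$. By Eq. 10, the right side is at most $Ck_2\log\ell$. This is also impossible.

There are therefore fewer than $k_2$ failures. A neuron outside $R$ and outside the list already agrees with $\zeta$, and every listed neuron that flips comes to agree with it. The final state differs from $\zeta$ in at most $|R|+k_2=o(N)$ places. ∎

The energy never increases along this trajectory. Theorem 2 thus excludes an energy barrier in Newman's sense at every radius below $(1/2-o(1))N$.

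Under Eq. 2, Theorems 1 and 2 together place the worst-case capacity at order $N/\log\log N$, for both pairwise and three-wise independence. If every $a_i=1/2$ and every $U_i=U$, their constants agree, and the worst-case capacity is

$$
p_c=(1+o(1))\,\frac{2(1/2-|U|)^2}{I}\,\frac{N}{\log\log N}. \tag{18}
$$

For $U=0$ and $g_j=1$ we have $I=2$, which gives $N/(4\log\log N)$.

The modulation enters both bounds only through $I$. By Cauchy–Schwarz, $I\ge N/\sum_j(1-a_j)$, with equality for $g_j\propto1/a_j$. No modulation satisfying Eq. 2 can remove the double logarithm.

### 4.3 Any four neurons are independent

**Theorem 3.** *Suppose that the neurons are four-wise independent.*

*(a) Under Eq. 2 there are $\alpha_0,c>0$, depending only on $b$, with the following property. If $\alpha\le\bar\alpha$ for a fixed $\bar\alpha\le\alpha_0$, then w.h.p. all but $o(p)$ patterns are $e^{-c/\bar\alpha}$-stable.*

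*(b) Let $a_i=a$, $g_i=1$ and $U_i=U$, with $U,\delta\in(0,1)$ fixed. There are $a_0,c>0$, depending only on $U$ and $\delta$, with the following property. If $a\le a_0$ is fixed, $p\ge\sqrt N$ and*

$$
\alpha\le(1-\delta)\frac{U^2}{2a\log(1/a)},
$$

*then w.h.p. all but $o(p)$ patterns are $a^{1+c}$-stable.*

In (b), the number of errors is a fraction at most $a^c$ of the typical number of active neurons.

*Proof.* In case (b), Eq. 2 holds with a value of $b$ depending on $a$, so section 3 applies in both cases. Condition on a pattern $\xi^1$ satisfying Eq. 8.

The noise $z_i$ is a sum of independent centred terms, each with fourth moment $O(N^{-2})$. Its variance is $a_i(1-a_i)\alpha I+o(1)$. For $i\ne l$, the moment $\mathbb E[x_ix_lx_jx_{j'}]$ with $j\ne i$ and $j'\ne l$ vanishes unless $j=l$ and $j'=i$. Hence $\operatorname{Cov}(z_i,z_l)=O(p/N^2)$.

By Lyapunov's theorem, $(z_i,z_l)$ is asymptotically a pair of independent Gaussians, uniformly in $i\ne l$. Its fourth moments are bounded, so the means and covariances of the terms of $D_\gamma$ converge as well. Eq. 9 and Chebyshev's inequality give, w.h.p.,

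$$
\frac{D_\gamma}N=\frac1N\sum_i\mathbb E\big(\sqrt{a_i(1-a_i)\alpha I}\;G-t_i+\gamma\big)_++o(1), \tag{19}
$$

where $G$ is standard normal. We use $\mathbb E(\varsigma G-t)_+\le e^{-t^2/2\varsigma^2}$ for $\varsigma\le1$ and $t\ge0$.

(a) Take $\gamma=b/2$. For small $\bar\alpha$, Eq. 19 gives $D_\gamma\le e^{-2c/\bar\alpha}N$ for some $c>0$. Let $k=\lceil e^{-c/\bar\alpha}N\rceil$. Both $D_\gamma/k$ and the bound in Eq. 11 are small when $\bar\alpha$ is small, and Lemma 1 applies.

(b) Here $I=1/(1-a)$, so the variance in Eq. 19 is $\alpha a$. Take $\gamma=\min\{\delta U,1-U\}/4$. For small $a$, a silent neuron contributes at most $a^{1+\delta/2}$ to Eq. 19. An active neuron contributes at most $a^{(1-U)^2/4}$, and the active neurons form a fraction $a+o(1)$. Thus $D_\gamma\le3a^{1+2c}N$ w.h.p., with $c=\min\{\delta/4,(1-U)^2/8\}$. Put $k=\lceil a^{1+c}N\rceil$.

Eq. 11 is too crude at this load, so we estimate $\Delta(k)$ again, now with absolute constants. Let $u,v\in\mathcal U_k$ have entries in $\{0,\pm k^{-1/2}\}$, and put

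$$
Y_\mu=\sum_{i\ne j}u_iv_jx_i^\mu x_j^\mu .
$$

Four-wise independence gives $\mathbb EY_\mu=0$ and $\mathbb EY_\mu^2\le2a^2$. Let $\tilde Y_\mu$ be $Y_\mu$ clipped to $[-37,37]$, so that $|\mathbb E\tilde Y_\mu|\le a^2$. There are at most $e^{4K}$ pairs $(u,v)$. Bernstein's inequality and a union bound give, w.h.p.,

$$
\Big|\sum_\mu\tilde Y_\mu\Big|\le pa^2+C\big(\sqrt{pa^2K}+K\big)\le C(pa^2+K).
$$

Since $|Y_\mu|\le|\langle x^\mu,u\rangle\langle x^\mu,v\rangle|+1$, the total clipping error is at most the sum of the bounds of Lemma 3(b) for $u$ and $v$.

By Eq. 7 and the inequality $y\le1+y^2$, the term in $\bar x$ from Eq. 4 satisfies

$$
p\Big|\sum_{i\ne j}u_iv_j\bar x_i\bar x_j\Big|\le2\max_{|B|\le k}\sum_{i\in B}p\bar x_i^2\le2(k+5a^2N).
$$

Dividing by $Z=a(1-a)N$, we obtain

$$
\Delta(k)\le C\Big(\alpha a+a+\frac{K\log(e/a)}{aN}\Big)\le C\Big(\frac1{\log(1/a)}+a^c\log^2(1/a)\Big).
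$$

Both this bound and $D_\gamma/k\le3a^c$ tend to zero with $a$, while $\gamma$ is fixed. Lemma 1 applies for small $a$. ∎

## 5 Discussion

We have determined the order of independence that the popularity-based Hebbian rule needs, in the setting of Eq. 2, to guarantee an extensive capacity. It is four. With two or three, the guaranteed capacity has order $N/\log\log N$. The loss can be caused by a vanishing fraction of the patterns, and it cannot be detected in the mean or variance of the field at any fixed state. Nor is it repaired by a bounded modulation, because the responsible categories leave the popularities unchanged.

The result also supports the original proposal. The factor $\log\log N$ grows very slowly, so pairwise independence guarantees almost as much as the mean field calculation predicts, as far as the dependence on $N$ is concerned. Fourth-order independence then guarantees the classical sparse-coding load, with no assumption on higher orders.

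Three questions remain open. The order of updating in Theorem 2 depends on the patterns, and we have not proved that a random order or parallel updating also loses them. The constants in Theorems 1 and 2 agree at popularity $1/2$, but for equal popularities $a$ and equal thresholds they differ by the factor $4a(1-a)$. Finally, our popularities do not vanish with $N$, so the theorems do not cover features that belong to only a few concepts, which are common in empirical feature norms.
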